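# A Polynomial-Time Approximation Scheme for Phase Unwrapping on Bounded-Weight Grids of Any Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In $L^0$ phase unwrapping, phases known modulo $2\pi$ are to be lifted to real values so that the total weight of the discontinuities is minimal. The problem is NP-hard. Bar-Yehuda and Yavneh approximated it within a factor of two on planar graphs, but their method does not apply to volume data, where the discontinuities form surfaces. We give a deterministic polynomial-time $(1+\varepsilon)$-approximation, for every fixed $\varepsilon>0$, on rectangular grids of any fixed dimension whose edge weights lie in a fixed interval $[1,W]$. This includes the unweighted problem in three and four dimensions. Assuming the Unique Games Conjecture, the restriction on the weights cannot be dropped: without it, every constant factor is NP-hard to achieve in dimension three.

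## 1 Introduction

Coherent imaging methods measure a phase only up to an integer number of cycles, and phase unwrapping is the task of restoring these integers. Radar interferometry poses the task on a two-dimensional grid. Magnetic resonance imaging and time-resolved interferometry pose it in three or four dimensions. A standard objective, the $L^0$ criterion, is to minimize the number, or the total weight, of neighboring pairs whose unwrapped phases differ by half a cycle or more. This is NP-hard already in the plane [6].

In two dimensions the discontinuities form a forest joining point charges. Bar-Yehuda and Yavneh [3] used this to obtain a 2-approximation, and related forest models underlie later exact and heuristic methods [9]. They remarked that they knew no constant-factor method for general graphs. A constant factor has since been obtained for graphs excluding a fixed minor [1], but three-dimensional grids contain every graph as a minor. For these grids the best published ratio that we know is $O(\log N)$, where $N$ is the number of vertices. It follows from the Unique Games algorithm of Gupta and Talwar [8].

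In three dimensions the charges become loops, which must be spanned by surfaces [10]. If area is counted with multiplicity, a least spanning surface can be found by linear programming [17]. The $L^0$ criterion ignores multiplicity, so sheets merge and branch as soap films do. For the related problem of least surfaces modulo 2 in general complexes embedded in $\mathbb R^3$, no constant factor is possible under the Unique Games Conjecture [4].

Our aim is to show that on grids of any fixed dimension, with weights in a fixed interval $[1,W]$, the optimum can be approached arbitrarily closely in polynomial time. The degree of the polynomial depends on the accuracy, and we make no claim of practical speed.

We use Arora's shifted dissection [2] and, following Rao and Smith [16], first confine the solution to a small set of candidate edges. The difficulty is that a surface meets a wall of the dissection in curves or higher-dimensional sets, which cannot be moved to a few portal points. We overcome it in two steps. First, minimum cuts yield a candidate set that is only polylogarithmically larger than the current solution. Second, a median rule on each grid line reconstructs the unknown surface from samples, with an error that is only *logarithmic* in this overhead. Consequently $(\log\log N)^{O(1)}$ samples per cube suffice.

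Several ingredients adapt known ideas. Proposition 4 is a packing estimate of the kind used in uniform rectifiability [7], proved by summing a defect in the triangle inequality over scales, as in [5]. Proposition 5 is a discrete form of the infiltration lemma for minimal partitions [12]. Letting the precision of portals depend on the local number of crossings has a precedent in [11].

## 2 Problem Formulation

A *box* of dimension $D\ge 2$ is the graph $G=(V,E)$ on $\{1,\dots,n_1\}\times\dots\times\{1,\dots,n_D\}$ in which points at Euclidean distance 1 are adjacent. We write $N=|V|$. Each edge has a rational weight $w(e)\in[1,W]$. Constants in $O(\cdot)$ depend only on $D$, and running times count arithmetic operations.

As in [3], we measure phase in cycles. Given $\psi\in[0,1)^V$, a solution is a vector $\phi=\psi+\Delta$ with $\Delta\in\mathbb Z^V$. An edge $\{u,v\}$ is *violated* if $|\phi[u]-\phi[v]|\ge 1/2$.

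**Phase-Unwrapping Problem (PUP):** Minimize over $\Delta\in\mathbb Z^V$ the total weight of the violated edges.

Let $d(u,v)\in\{-1,0,1\}$ be the integer nearest to $\psi[v]-\psi[u]$. The edge $\{u,v\}$ is unviolated exactly when

$$\Delta[u]-\Delta[v]=d(u,v). \tag{1}$$

**Remark 1.** An edge with $|\psi[u]-\psi[v]|=1/2$ is violated by every solution. We keep such edges and count their weight. Nothing below requires $d$ to come from a vector $\psi$, so the result also covers the edge-deletion problem Min BED of [3] on boxes with weights in $[1,W]$.

**Theorem 1.** *Let $D\ge2$, $W\ge1$ and $0<\varepsilon<1$. On $D$-dimensional boxes with weights in $[1,W]$, PUP has a deterministic $(1+\varepsilon)$-approximation algorithm with running time $f(D,W,\varepsilon)\,N^{O((W^2/\varepsilon)^D)}$, for some function $f$.*

We reduce PUP to a labeling problem with an additive error, and then replace the box by a torus.

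### 2.1 From PUP to a labeling problem

**Labeling Problem:** We are given a graph, a finite set $\Lambda$ of at least two labels, and a set $J$ of *exceptional* edges. The other edges are *ordinary*. Under a labeling $g:V\to\Lambda$,

- an ordinary edge $e=\{u,v\}$ costs $w(e)\in[1,W]$ if $g(u)\ne g(v)$, and 0 otherwise;
- an exceptional edge costs $c_e(g(u),g(v))$, where $c_e$ is an arbitrary table with entries in $[0,W]$.

Minimize the total cost, denoted $\operatorname{cost}(g)$.

An edge whose ends have different labels is a *jump*, and $\partial g$ is the set of jumps. Throughout, $g^*$ is a fixed optimal labeling. Comparing it with a constant labeling gives

$$\operatorname{cost}(g^*)\le W|J|,\qquad |\partial g^*|\le \operatorname{cost}(g^*)+|J|\le 2W|J|. \tag{2}$$

In particular, we may assume $J\ne\emptyset$.

**Theorem 2.** *For the Labeling Problem on a $D$-dimensional box and $0<\varepsilon<1$, a labeling of cost at most $\operatorname{cost}(g^*)+\varepsilon|J|$ can be found deterministically in time $f(D,W,\varepsilon)\,N^{O(1)}|\Lambda|^{O((W^2/\varepsilon)^D)}$.*

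**Proposition 1.** *Theorem 2 implies Theorem 1.*

**Proof.** Any solution of PUP can be normalized to satisfy $|\Delta[v]|\le N$ at no extra cost. To do so, shift each component of the unviolated edges so that one of its vertices has value 0.

Let $\Delta_0$ be a normalized solution, and let $J$ be its set of violated edges. By (1), an edge outside $J$ is violated by $\Delta_0+g$ exactly when it is a jump of $g$. Optimizing $g$ is therefore a Labeling Problem, and the labels $\Lambda=\{-2N,\dots,2N\}$ suffice to reach the optimum, OPT, of PUP. Since $|J|\le\operatorname{cost}(\Delta_0)$, Theorem 2 with accuracy $\varepsilon/4$ gives a solution of cost at most

$$\mathrm{OPT}+(\varepsilon/4)\operatorname{cost}(\Delta_0).$$

Start from $\Delta_0=0$ and repeat this step, normalizing each time. After $k$ rounds the cost is at most $(1+\varepsilon/2)\mathrm{OPT}+4^{-k}W|E|$. Choose $k$ so that the last term is at most $\varepsilon/2$. Every cost is either 0 or at least 1, so the result costs at most $(1+\varepsilon)\mathrm{OPT}$. □

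Theorem 2 has two further consequences.

**Corollary.** *On boxes of fixed dimension with weights in a fixed interval $[1,W]$, the following problems have polynomial-time approximation schemes:*

1. *minimizing the weight of violated equations $\Delta[u]=d(u,v)\Delta[v]$, one for each edge, over a finite group given by its multiplication table;*
2. *multiway cut with any number of terminals.*

**Proof.** For the first problem, repeat the preceding proof with $\Delta[v]=\Delta_0[v]g(v)$ and with the group as $\Lambda$.

For the second, let the terminals be $t_1,\dots,t_k$ and the labels $1,\dots,k$. Make one edge at each $t_i$ exceptional, and add to its cost a penalty of $2DW$ when $g(t_i)\ne i$. Correcting the label of a terminal never increases the cost. All edge costs are at most $(4D+1)W$, and $|J|\le k\le 2\,\mathrm{OPT}$. Now apply Theorem 2. □

### 2.2 From the box to a torus

From now on, $\delta=2^{-q}\le 1/(6W)$ is an accuracy parameter, with $q$ an integer.

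**Proposition 2.** *To prove Theorem 2, it suffices to solve the Labeling Problem on tori $(\mathbb Z/n\mathbb Z)^D$, $n=2^h\ge8$, with additive error $O(\delta W^2)|J|$, in time $f(D,W,\delta)\,n^{O(1)}|\Lambda|^{O(\delta^{-D})}$.*

**Proof.** Let $n$ be the least power of two with $n\ge 2N/\delta$. In coordinate $i$, list the first $n/2$ terms of the sequence

$$1,2,\dots,n_i,\ n_i,\dots,2,1,\ 1,2,\dots$$

and follow them by the same terms in reverse order. These lists define a map from the torus onto the box. A torus edge that maps to an edge inherits its type and cost. A torus edge that maps to a single vertex is made ordinary, with weight 1.

The edges of the second kind separate the torus into $k$ complete or partial copies of the box, of which at least $k/(1+\delta)^D$ are complete. The torus has at most $k|J|$ exceptional edges, and the pullback of $g^*$ costs at most $k\operatorname{cost}(g^*)$.

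Solve the torus instance and take the cheapest complete copy. Its cost is at most

$$(1+\delta)^D\bigl(\operatorname{cost}(g^*)+O(\delta W^2)|J|\bigr),$$

which is $\operatorname{cost}(g^*)+O(\delta W^2)|J|$ by (2). Take $\delta$ to be a sufficiently small multiple of $\varepsilon/W^2$. □

## 3 An approximation scheme

Until Section 3.5 we work on the torus, with distances in the maximum norm. A *cube of side $s$* is a product of $D$ intervals of $s$ vertices each. Its *boundary vertices* are those with a neighbor outside it.

A *shift* is a choice of origin. It determines a tree of *dyadic cubes* of sides $n,n/2,\dots,1$, whose root is the whole torus. For a cube $Q$, let $\partial_Q g$ be the set of jumps with both ends in $Q$.

**Proposition 3.** *Let $Q$ be a cube of side $s<n$, and let $a$ be a most frequent label of $g$ in $Q$. The number of vertices with a label other than $a$ is*

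1. *at most $s|\partial_Q g|$ in $Q$;*
2. *at most $2|\partial_Q g|$ on each of the $2D$ faces of $Q$.*

**Proof.** Let $m$ be the number in part 1. At least $ms^D$ ordered pairs of vertices have different labels. Join each pair by the path that corrects the coordinates in order. The path contains a jump, and an edge lies on at most $s^{D+1}$ such paths. This proves part 1.

For part 2, take the line in $Q$ perpendicular to the face through a vertex not labeled $a$. Either it contains a jump, or none of its $s$ vertices is labeled $a$. There are at most $|\partial_Qg|+m/s$ such lines. □

### 3.1 Cubes with three labels

Put $\zeta=\delta^D/4$. A cube of side $s$ is *simple* for $g$ if some two labels cover all but at most $\zeta s^D$ of its vertices. Simple cubes will be handled by minimum cuts. We first show that the others are few, even when all scales are counted together.

**Proposition 4.** *For any labeling $g$ and any shift, let $N_s$ be the number of non-simple dyadic cubes of side $s$. Then*

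$$\sum_s N_s\,s^{D-1}=O(\zeta^{-2})\,|\partial g|.$$

**Proof.** Extend $g$ to $\mathbb R^D/n\mathbb Z^D$ by $g(x)=g(\lfloor x\rfloor)$. For $y\in\mathbb R^D$, let $P(y)$ be the measure of $\{x:g(x)\ne g(x+y)\}$. The function $P$ is subadditive. Moving one coordinate at a time shows that $P(y)\le|\partial g|\,\|y\|_\infty$.

Call $(x,y)$ *broken* if $g(x)$ differs from $g(x-y)$ and from at least one of $g(x+y)$ and $g(x+2y)$. For $k=1,2$, the sum of indicators

$$[g(x-y)\ne g(x)]+[g(x)\ne g(x+ky)]-[g(x-y)\ne g(x+ky)]$$

is nonnegative, and it is at least 1 when the first two terms equal 1. By subadditivity, its integral over $x$ satisfies

$$P(y)+P(ky)-P((k+1)y)\le 4P(y)-P(4y).$$

Hence, for each $y$,

$$\operatorname{meas}\{x:(x,y)\text{ is broken}\}\le 2\bigl(4P(y)-P(4y)\bigr). \tag{3}$$

Suppose that $x_1,x_2,x_3\in\mathbb R^D$ have three different labels. Put

$$z_1=3x_2-2x_3,\qquad z_3=3x_2-2x_1,\qquad z=2x_1-z_1=2x_3-z_3 .$$

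We claim that one of the four pairs

$$(x_2,\,x_2-x_3),\quad (x_2,\,x_2-x_1),\quad (x_1,\,x_1-z_1),\quad (x_3,\,x_3-z_3)$$

is broken. If the first two are not, then $g(z_1)=g(z_3)=g(x_2)$. If the last two are also not broken, then $g(z)=g(x_1)$ and $g(z)=g(x_3)$, a contradiction.

Now choose $x_1,x_2,x_3$ independently and uniformly in a non-simple cube $R$ of side $s$, viewed as a solid cube. Their labels are all different with probability at least $\zeta^2$. Each of the four pairs lies in $R\times[-3s,3s]^D$ and has probability density at most $s^{-2D}$. The broken pairs in this set therefore have measure at least $\zeta^2s^{2D}/4$.

Let $\bar P(s)$ be the average of $P(y)/s$ over $y\in[-3s,3s]^D$, so that $0\le \bar P(s)\le3|\partial g|$. Summing over the non-simple cubes of side $s$ and using (3), we obtain

$$N_s\,\zeta^2s^{2D}/4\le 8s\,(6s)^D\bigl(\bar P(s)-\bar P(4s)\bigr).$$

Divide by $s^{D+1}$ and sum over $s=1,2,4,\dots,n$. The differences telescope to at most $\bar P(1)+\bar P(2)\le 6|\partial g|$. □

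### 3.2 A small set of candidate edges

In this subsection all dyadic cubes have side at most $n/4$. Those of side $n/4$ are *top* cubes. For a cube $Q$ of side $s$, let $Q^+$ be the concentric cube of side $3s$. Let $J(Q)$ be the set of exceptional edges with an end in $Q^+$, except that $J(Q)=J$ for a top cube. Set

$$\gamma=(2^{D+2}W)^{-D},\qquad \eta=\delta\gamma/h,\qquad T=\bigl\lceil \delta^{-1}(\zeta^{-2}+\log_2h)\bigr\rceil .$$

We call $Q$ *sparse* if $|J(Q)|\le\eta s^{D-1}$, and *dense* otherwise. We call $Q$ *pure* if one label of $g^*$ covers all but at most $\gamma s^D$ vertices of $Q^+$. The algorithm can test sparseness. Purity is used only in the analysis.

**Proposition 5.** *A sparse top cube is pure. The children of a sparse pure cube are pure.*

**Proof.** Let $Q$ be a sparse top cube. By Proposition 3 and (2), a most frequent label in $Q^+$ misses at most $6Ws|J|\le 6W\eta s^D\le\gamma s^D$ vertices.

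Now let $Q$ be sparse and pure, with side $s\ge2$ and dominant label $a$. For $0\le r\le s$, let $A_r$ be the set of vertices within distance $r$ of $Q$ whose label is not $a$, and put $m_r=|A_r|$. Thus $m_s\le\gamma s^D$.

For $r<s$, consider relabeling all of $A_r$ by $a$. This saves at least 1 on every ordinary edge from $A_r$ to a vertex labeled $a$. The cost can rise only on edges of $J(Q)$ and on edges from $A_r$ to $A_{r+1}\setminus A_r$. There are at most $m_{r+1}-m_r$ of the latter. Since $g^*$ is optimal, the total number of edges leaving $A_r$ is at most $(W+1)(m_{r+1}-m_r+|J(Q)|)$.

By the Loomis–Whitney inequality [13], at least $m^{1-1/D}$ edges leave any set of $m$ points of $\mathbb Z^D$. Therefore

$$m_r^{1-1/D}\le 2W\bigl(m_{r+1}-m_r+\eta s^{D-1}\bigr).$$

Suppose that a child of $Q$ is not pure. Then $m_r>\gamma(s/2)^D$ for all $r\ge s/2$, and by the choice of $\gamma$ the left side exceeds $8W\gamma s^{D-1}$. Since $\eta\le\gamma$, we get $m_{r+1}-m_r>3\gamma s^{D-1}$ for $s/2\le r<s$. Summing gives $m_s>\gamma s^D$, a contradiction. □

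A dyadic cube of side $s\ge1/\delta$ splits into $\delta^{-D}$ dyadic cubes of side $\delta s$, which we call its *cells*. A cell is *outer* if it contains a boundary vertex of the cube.

**Algorithm Candidates.** Input: an instance on the torus and a shift. Output: an edge set $H$.

1. Let $\mathcal R$ consist of the dense cubes and their descendants at most $qT+1$ levels below them.
2. Put into $H$ the set $J$, and all edges leaving a cube of $\mathcal R$.
3. For each $R\in\mathcal R$ of side at least $1/\delta$, and each two-coloring of its cells, give the boundary vertices of $R$ the colors of their cells. By a minimum cut computation, extend this coloring to $R$ so as to minimize the weight of the bichromatic ordinary edges inside $R$. Put these edges into $H$.

**Proposition 6.** *For every shift, $|H|\le h^{c}|J|$, where $c$ depends only on $D$, $W$ and $\delta$. For some shift there is a labeling $g$ with*

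$$\partial g\subseteq H,\qquad \operatorname{cost}(g)\le\operatorname{cost}(g^*)+O(\delta W^2)|J| .$$

**Proof.** *Size.* An exceptional edge belongs to $J(Q)$ for $O(1)$ cubes of each side. Thus the sum of $s^{D-1}$ over the dense cubes is $O(h|J|/\eta)$. Passing from a cube to its children doubles this sum, so the sum over $\mathcal R$ is $O(2^{qT}h|J|/\eta)$.

Each cut in step 3 has at most $DWs^{D-1}/\delta$ edges, by comparison with the coloring that is constant on cells. There are $2^{\delta^{-D}}$ cuts per cube. Since $qT$ is at most $\log h$ times a function of $D$ and $\delta$, the bound on $|H|$ follows.

*Stopping cubes.* The *stopping cubes* are the maximal dyadic cubes that are sparse and not pure. They are pairwise disjoint.

Let $Q$ be a cube that is not pure, not a top cube, and not strictly inside a stopping cube. Then its parent is dense. Indeed, a sparse parent could not be pure, by Proposition 5, and so would lie in a stopping cube. We use this in two cases.

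- A stopping cube is not a top cube, by Proposition 5. Hence it has a dense parent.
- If $v$ is an end of a jump of $g^*$, the unit cube $\{v\}$ is not pure. If $v$ lies in no stopping cube, then $\{v\}$ has a dense parent, so all edges at $v$ are in $H$.

Call a stopping cube *large* if its side exceeds $2^{qT}$. The unit cubes inside any other stopping cube belong to $\mathcal R$. Thus every jump of $g^*$ with no end in a large stopping cube is already in $H$.

*The labeling $g$.* Choose $t\in\{0,\dots,T-1\}$. The *pieces* are the descendants exactly $qt$ levels below the large stopping cubes. They belong to $\mathcal R$ and have side greater than $1/\delta$. Outside the pieces, put $g=g^*$. On a piece that is not simple for $g^*$, let $g$ be constant.

Consider a simple piece $R$, with its two labels $a\ne b$. By the choice of $\zeta$, the other labels occupy at most a quarter of any cell. A most frequent label of each cell is therefore $a$ or $b$. Color the cells by these labels, and let $g$ on $R$ be the extension computed in step 3. This defines $g$ everywhere, and $\partial g\subseteq H$.

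Let $X_R$ be the set of boundary vertices of $R$ on which $g\ne g^*$. By Proposition 3,

$$|X_R|\le 4D\sum_{C\text{ an outer cell of }R}|\partial_Cg^*|. \tag{4}$$

One competitor in the minimum cut computation is obtained from $g^*$ by replacing every label other than $a$ by $b$, and then correcting the vertices of $X_R$. The replacement creates no jumps. Hence the cost of the ordinary edges inside $R$ rises by at most $2DW|X_R|$. Adding the exceptional edges and the edges leaving pieces, we obtain

$$\operatorname{cost}(g)-\operatorname{cost}(g^*)\le O(W)\Bigl(\sum_{Q\text{ stopping}}|J(Q)|+\sum_{R\text{ non-simple}}s_R^{D-1}+\sum_{R\text{ simple}}|X_R|\Bigr), \tag{5}$$

where $R$ ranges over the pieces and $s_R$ is the side of $R$.

Choose the shift and $t$ independently and uniformly at random. We show that each of the three sums has expectation $O(\delta)|\partial g^*|$. Together with (2), this proves the proposition.

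*First sum.* A stopping cube $Q$ of side $s$ is not pure, so $\gamma s^D<3s|\partial_{Q^+}g^*|$ by Proposition 3. As $Q$ is sparse, $|J(Q)|\le(3\delta/h)|\partial_{Q^+}g^*|$. An edge lies in $Q^+$ for at most $3^Dh$ dyadic cubes $Q$, which gives the bound.

*Second sum.* For a fixed shift, different values of $t$ give different pieces. By Proposition 4, the average over $t$ is $O(\zeta^{-2}/T)|\partial g^*|=O(\delta)|\partial g^*|$.

*Third sum.* By (4), it suffices to show that a fixed vertex $v$ lies in an outer cell of a piece with probability $O(\delta)$. The side of the stopping cube containing $v$ depends on the shift, so we treat all possible sides at once.

For $qT<k\le h$, let $Z_k$ count the values of $t$ for which $v$ lies in an outer cell of its dyadic cube of side $2^{k-qt}$. This event says that, in some shifted coordinate of $v$, a specified block of $q$ binary digits is constant. Different values of $t$ involve disjoint blocks. Thus $Z_k$ is binomial, with $T$ trials and success probability $p\le2D\delta$. By Jensen's inequality,

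$$\mathbb E\max_kZ_k\le\log_2\sum_k\mathbb E\,2^{Z_k}\le\log_2\bigl(h(1+p)^T\bigr)\le\log_2h+2pT .$$

The required probability is at most $\mathbb E\max_kZ_k/T=O(\delta)$. □

### 3.3 Short lists of labelings

Now let $H\supseteq J$ be known, and let $g$ be an unknown labeling with $\partial g\subseteq H$. For each $L=2,4,\dots,n$ we construct an approximation $g_L$ of $g$ that has a short description on every cube of side $L$. Put

$$M=h|H|/|J|,$$

and let $B$ be the least power of two with $B\ge(1+\log_2M)/\delta$.

Fix an *offset* $o\in(\mathbb Z/n\mathbb Z)^D$. For $\ell=2,4,\dots,n/2$, cut each grid line of direction $i$ at the vertices with $v_i\equiv o_i\pmod\ell$. This divides its edges into paths of $\ell$ edges, called *$\ell$-segments*. The segments containing a given edge are nested.

If a segment $\sigma$ contains $m\ge1$ edges of $H$, its *portal* is the $\lceil m/2\rceil$-th of them in order along $\sigma$. If it contains none, its portal is its first edge. The *anchor* of an interior vertex of $\sigma$ is the endpoint of $\sigma$ on the same side of the portal. Let $\operatorname{err}(\sigma)$ be the number of interior vertices whose label under $g$ differs from that of their anchor.

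**Proposition 7.** *For every offset,*

$$\sum_\ell\frac1\ell\sum_{\ell\text{-segments }\sigma}\operatorname{err}(\sigma)\le|J|+2(1+\log_2M)|\partial g| .$$

**Proof.** For each $\ell$, at most $|H|/M$ segments contain more than $M$ edges of $H$. Since $\operatorname{err}(\sigma)\le\ell$, such segments contribute at most $h|H|/M=|J|$ in total.

In any other segment, consider a vertex whose label differs from that of its anchor. There is a jump $e$ between the vertex and the anchor, and we charge the vertex to $e$. Note that the vertex lies between $e$ and the portal.

Fix a jump $e$, and recall that $e\in H$. For an integer $0\le r\le\log_2M$, consider the segments containing $e$ whose number of $H$-edges lies in $[2^r,2^{r+1})$. Let $\sigma_0$ be the shortest of them, of length $\ell_0$. It contains more than half of the $H$-edges of each of these segments, and hence contains all their portals. In each of them, therefore, fewer than $\ell_0$ vertices are charged to $e$. Their total contribution is at most $\sum_{\ell\ge\ell_0}\ell_0/\ell\le2$. Summing over $r$ and $e$ completes the proof. □

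We must also limit the number of distinct labels in a description. Call a vertex $v$ *$L$-rare* if fewer than $(\delta L)^D/2$ vertices within distance $2\delta L$ of $v$ have the label $g(v)$.

**Proposition 8.** *If $r_L$ is the number of $L$-rare vertices, then $\sum_L r_L/L\le4\delta|\partial g|$.*

**Proof.** If $\delta L\le1$, no vertex is $L$-rare. Otherwise $\lambda=\delta L$ is an integer. Deleting the jumps divides each grid line into *runs* of constant label. Call a run *short* if it has fewer than $\lambda$ vertices. Regard each short run as one *block*, and divide each other run into blocks of between $\lambda$ and $2\lambda$ consecutive vertices.

Starting at $v$, take $D$ random steps, the $i$-th going to a uniform vertex of the current block in direction $i$. The walk preserves the label and ends within distance $2\lambda$ of $v$. Its endpoint determines all its steps. Hence the probability of reaching a given endpoint without using a short run is at most $\lambda^{-D}$. It follows that a walk from an $L$-rare vertex uses a short run with probability at least $1/2$.

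Each step preserves the uniform measure on vertices. Summing over the starting vertices therefore gives

$$r_L\le2\sum_{\text{runs }\rho:\ |\rho|<\delta L}|\rho| .$$

A line without jumps is never a short run, and the number of other runs is $|\partial g|$. For each such run, the sum of $|\rho|/L$ over the powers of two $L>|\rho|/\delta$ is at most $2\delta$. □

We now define the descriptions. For a given $L$, put $\ell=\max(1,L/B)$ and

$$V_i=\{v:\ v_j\equiv o_j\ (\mathrm{mod}\ \ell)\text{ for all }j>i\},\qquad 0\le i\le D .$$

Thus $V_D$ is the whole torus and $V_0$ is a coarse lattice. Define $\tau_i:V_i\to V_{i-1}$ by fixing $V_{i-1}$ and sending every other vertex to its anchor in its $\ell$-segment of direction $i$. Let $\tau=\tau_1\circ\dots\circ\tau_D$. This map moves each vertex by less than $\ell$, and it can be computed from $H$, $o$ and $L$.

Let $K=2(7/\delta)^D+1$. For a cube $Q$ of side $L$, the *list* $\mathcal L(Q)$ consists of all labelings of $Q$ of the form $\chi\circ\tau$, where $\chi:\tau(Q)\to\Lambda$ takes at most $K$ values. Since $|\tau(Q)|\le(B+2)^D$, the list can be enumerated, and

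$$|\mathcal L(Q)|\le|\Lambda|^K\,K^{(B+2)^D}. \tag{6}$$

**Proposition 9.** *For some offset there are labelings $g_L$ of the torus, $L=2,4,\dots,n$, such that*

1. *the restriction of $g_L$ to any cube $Q$ of side $L$ belongs to $\mathcal L(Q)$;*
2. *$\sum_L|\{v:g_L(v)\ne g(v)\}|/L=O(\delta)(|\partial g|+|J|)$.*

**Proof.** Fix a label $a_0$. Let $g_L(v)=a_0$ if $\tau(v)$ is $L$-rare, and let $g_L(v)=g(\tau(v))$ otherwise.

Every label other than $a_0$ that $g_L$ takes on $Q$ is taken by $g$ on at least $(\delta L)^D/2$ vertices within distance $3L$ of $Q$. There are at most $(7L)^D$ such vertices. This proves part 1.

For part 2, choose the offset uniformly at random. A vertex has at most $2\ell$ preimages under each $\tau_i$. If $g(v)\ne g(\tau(v))$, then the label changes under one of the $D$ maps. The number of such $v$ is zero when $\ell=1$, and otherwise is at most

$$\sum_{i=1}^D(2\ell)^{D-i}\sum_{\sigma}\operatorname{err}(\sigma),$$

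where the inner sum is over the $\ell$-segments of direction $i$ contained in $V_i$.

A line of direction $i$ lies in $V_i$ with probability $\ell^{-(D-i)}$. This event depends only on $o_{i+1},\dots,o_D$, whereas the segments and portals of the line depend only on $o_i$. Hence the expected number of such $v$ is at most $2^D$ times the expected sum of $\operatorname{err}(\sigma)$ over all $\ell$-segments. Divide by $L=B\ell$ and sum over $L$. By Proposition 7 and the choice of $B$, the result is $O(\delta)(|\partial g|+|J|)$.

Finally, an $L$-rare vertex lies in $V_0$ with probability $\ell^{-D}$, and then has at most $(2\ell)^D$ preimages under $\tau$. Rare vertices thus cause at most $2^Dr_L$ further errors in expectation, and Proposition 8 applies. □

### 3.4 The dynamic-programming algorithm

Take a new shift, unrelated to the one that produced $H$. For a unit cube, let the list consist of all labels. A *selection* chooses a labeling $f_Q\in\mathcal L(Q)$ for every dyadic cube $Q$. Its *output* is the labeling of the torus given by the choices at the unit cubes.

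For an edge $e$, let $Q_e$ be the smallest dyadic cube containing both ends, and let $\operatorname{cost}_e$ denote the cost of $e$. Write $\widehat Q$ for the parent of $Q$. The *value* of a selection is

$$\Phi=\sum_e\operatorname{cost}_e(f_{Q_e})+2DW\sum_{Q\ne\text{root}}\bigl|\{u\text{ a boundary vertex of }Q:\ f_Q(u)\ne f_{\widehat Q}(u)\}\bigr| .$$

Every term involves either one cube, or a cube and its parent. Thus $\Phi$ can be minimized by dynamic programming on the tree of cubes, in time polynomial in $n^D$ and the lengths of the lists.

**Proposition 10.** *The output of any selection costs at most $\Phi$. If $\partial g\subseteq H$, then for some offset and some shift there is a selection with*

$$\Phi\le\operatorname{cost}(g)+O(\delta W)(|\partial g|+|J|).$$

**Proof.** Suppose that the output differs from $f_{Q_e}$ at an end $u$ of $e$. Then $f_Q(u)\ne f_{\widehat Q}(u)$ for some dyadic cube $Q$ with $u\in Q\subsetneq Q_e$. The edge $e$ leaves $Q$, so $u$ is a boundary vertex of $Q$. Charge $W$ for $e$ to the pair $(Q,u)$. Each pair is charged by at most $2D$ edges, which proves the first claim.

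For the second claim, take the offset and the labelings of Proposition 9. Select $g_L$ on each cube of side $L\ge2$, and $g$ on the unit cubes. Every contribution to $\Phi-\operatorname{cost}(g)$ comes from a pair $(u,L)$ such that $g_L(u)\ne g(u)$ and $u$ is a boundary vertex of its dyadic cube of side $L/2$. Such a pair contributes at most $2DW$ to the first term of $\Phi$ and at most $4DW$ to the second.

Under a uniformly random shift, $u$ is a boundary vertex of its cube of side $L/2$ with probability at most $4D/L$. The labelings $g_L$ do not depend on this shift. Part 2 of Proposition 9 now bounds the expected value of $\Phi$. □

**Algorithm Label.** Input: an instance on the torus, and $\delta$.

1. For each shift, compute $H$ by Algorithm Candidates.
2. For each such $H$, each offset and each new shift, build the lists and find a selection minimizing $\Phi$.
3. Return the cheapest output found.

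**Proof of Theorem 2.** One of the sets $H$ admits the labeling $g$ of Proposition 6. By (2) and $\delta W\le1$, we have $|\partial g|\le\operatorname{cost}(g)+|J|=O(W)|J|$. By Proposition 10, the labeling returned costs at most $\operatorname{cost}(g^*)+O(\delta W^2)|J|$.

The algorithm tries $n^{3D}$ combinations of shifts and offsets. Each set $H$ requires $O(2^{\delta^{-D}}n^D)$ minimum cut computations. By Proposition 6, $M\le h^{c+1}$, so $B\le c'\log\log n$ with $c'$ depending only on $D$, $W$ and $\delta$. The factor $K^{(B+2)^D}$ in (6) is therefore at most $n$ times a function of these three parameters. Since $K=O(\delta^{-D})$, the total time is $f(D,W,\delta)\,n^{O(1)}|\Lambda|^{O(\delta^{-D})}$. Proposition 2 completes the proof. □

By Proposition 1, this also proves Theorem 1.

### 3.5 Necessity of a restriction on the weights

The planar algorithm of [3] allows arbitrary weights. In three dimensions this cannot be expected. We use the following consequence of a theorem of O'Donnell, Wu and Zhou [14]. It assumes the Unique Games Conjecture, a proof of which has been announced in [15].

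> For every $\beta>0$ there is an integer $b$ with the following property. Given a weighted system of equations $x_j-x_i=c$ with integers $|c|\le b$, it is NP-hard to distinguish systems in which some integer assignment violates at most a $\beta$ fraction of the weight from systems in which every integer assignment violates at least half of it.

**Proposition 11.** *Assume the Unique Games Conjecture. On three-dimensional boxes with unrestricted positive integer weights, it is NP-hard to approximate PUP within any constant factor. This holds even for boxes with two layers.*

**Proof.** Take a system with variables $x_1,\dots,x_m$ and equations numbered $t=1,\dots,r$. Scale its weights to positive integers $\omega_t$ with sum $\Omega\ge1/\beta$. Use the box $\{1,\dots,r\}\times\{1,\dots,3bm\}\times\{1,2\}$, with edge set $E$.

Represent $x_i$ by the row of vertices $(t,3bi,1)$, $1\le t\le r$, and give the edges of this row weight $\Omega|E|$. Represent equation $t$, written as $x_j-x_i=c$ with $i<j$, by the path that rises from $(t,3bi,1)$ to the second layer, runs straight to $(t,3bj,2)$, and descends. Give its edges weight $\omega_t|E|$. All remaining edges have weight 1.

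On the upper part of each path, let $\psi$ be the fractional part of a sequence going from 0 to $c$ in steps of $0$ or $\pm1/3$. Set $\psi=0$ elsewhere.

A row has no violations exactly when $\phi$ is a constant integer $x_i$ on it. Given such integers, a path can be unwrapped without violations exactly when its equation holds, and otherwise one violation suffices.

In the first case of the quoted result, the optimum of PUP is therefore at most $\beta\Omega|E|+|E|\le2\beta\Omega|E|$. In the second case, every solution violates either a row edge or paths representing at least half of the weight, and so costs at least $\Omega|E|/2$. The gap is $1/(4\beta)$, and $\beta$ is arbitrary. □
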